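# Freemium Information Provision and the Shape of the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract** In the freemium model of Milchtaich (2026), a seller of information may release one signal for free before charging for another. Doing so is useless if the buyer's utility is a convex or a concave function of the posterior. This paper determines how far that conclusion extends when utility depends on the posterior mean of a random vector with a finite, nonsingular covariance matrix.

In dimension two or more, free information is useless for all quadratic utility functions if and only if the prior is elliptical. If a non-elliptical prior has a density and a finite exponential moment, then free information is profitable for almost every quadratic function that is neither convex nor concave. For a continuous utility function of at most quadratic growth, free information is useless at all invertible affine images of a given prior in exactly three cases: the function is concave, it is convex, or it is quadratic and the prior is elliptical.

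With finitely many states, a full-support prior and quadratic utility, the largest factor by which free information can multiply revenue lies between $1/\beta$ and $96/\beta$, where $\beta$ is the total probability of the two least likely states. With at most four states, it is exactly $1/\beta$.

# 1 Introduction

An information seller (IS) can sometimes earn more by giving part of the information away. Milchtaich (2026) shows that this can happen even when the IS and the information buyer (IB) share a prior, provided that the IB's utility is neither convex nor concave in the posterior. For utility that depends on a single expectation, he characterizes the functions for which a gain is possible at *some* prior. He also shows that the characterization fails for general utility functions.

Those results do not say *which* priors allow a gain. The question already has substance for quadratic utility, which arises in linear-quadratic games. A quadratic function of one expectation is convex or concave, so it never allows a gain. A quadratic function of two expectations may be neither.

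**Example 1** As in Rayo and Segal (2010), a platform displays an advertisement with margin $X_1$ per click and relevance $X_2$. Users click with probability equal to the expected relevance. All information is public, so the platform's utility is $y_1y_2$, where $(y_1,y_2)$ is the posterior mean. Suppose that $(X_1,X_2)$ is equally likely to be $(0,0)$, $(1,1)$ or $(1,0)$.

At the prior, the utility is $2/9$. Full information raises its expectation to $1/3$, and no signal does better because $y_1y_2\le y_2$. An IS who only sells information therefore earns $1/9$.

Suppose that the IS first announces, for free, whether the state is $(1,0)$. With probability $2/3$ it is not. The platform's utility is then $1/4$, and learning the state would raise it to $1/2$ in expectation. The IS now earns $(2/3)(1/4)=1/6$, an increase of 50%.

By contrast, if $(X_1,X_2)$ is uniformly distributed in an ellipse, then no free signal increases the revenue at all. It is shown below that only elliptical symmetry can rule out a gain for every quadratic utility function. It is also shown that, with three equally likely states, no quadratic utility function allows an increase of more than 50%.

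Section 2 sets out the model and Section 3 discusses earlier work.

Section 4 presents the main tool. The IS can always give away a very noisy sample of the signal that he would otherwise sell. If this does not help, then utility must be locally convex in every direction in which that signal moves beliefs.

Section 5 turns this local condition into a global one. Theorem 1 shows that, in dimension two or more, every non-elliptical prior with a finite, nonsingular covariance matrix allows a gain for some quadratic utility function. For priors with a density and nonsingular quadratic forms, Theorem 2 identifies exactly which functions allow it.

Section 6 considers continuous utility functions of at most quadratic growth. Theorem 3 shows that, once the prior may be shifted and linearly transformed, quadratic utility with an elliptical prior is the only case that can be added to convexity and concavity.

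Section 7 concerns the size of the gain with finitely many states and quadratic utility. Theorem 4 finds the largest possible revenue ratio at every full-support prior, up to an absolute constant.

# 2 Model

The state is a random vector $X$ in $\mathbb R^d$ with $\mathbb E|X|^2<\infty$. Its distribution is the common *prior*. The IB's utility is $g(y)$, where $y$ is the posterior mean. Throughout, $g:\mathbb R^d\to\mathbb R$ is continuous and has *at most quadratic growth*: $|g(y)|\le\kappa(1+|y|^2)$ for some constant $\kappa$.

The IS commits to a free signal $S$ and a paid signal $T$, whose joint distribution given $X$ is arbitrary. They induce the posterior means $Z=\mathbb E[X\mid S]$ and $Y=\mathbb E[X\mid S,T]$. The triple $(Z,Y,X)$ is a martingale, and every such martingale can be obtained by taking $S=Z$ and $T=Y$. The IB pays the expected increase in utility that is due to the paid signal. The highest revenues without and with a free signal are therefore

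$$P(g,X)=\sup \mathbb E g(Y)-g(\mathbb EX),\qquad R(g,X)=\sup\mathbb E[g(Y)-g(Z)].$$

Clearly, $P\le R$. Free information is *profitable* if $P<R$ and *useless* if $P=R$.

With finitely many states, this is the model of Milchtaich (2026). Let $u$ be utility as a function of the posterior, and let $v=\operatorname{cav}u-u$, where cav denotes the concave envelope. His Propositions 1 and 2 identify $P$ and $R$ as the values of $v$ and $\operatorname{cav}v$ at the prior.

If $X$ has a nonsingular covariance matrix $\Sigma$, it can be *standardized* by replacing it with $\Sigma^{-1/2}(X-\mathbb EX)$. A distribution is *spherical* if it is invariant under all orthogonal transformations. The prior is *elliptical* if its standardized version is spherical. Normal distributions and uniform distributions on ellipsoids are elliptical. For $d\ge2$, no distribution with finite support is.

Adding an affine function to $g$ changes neither $P$ nor $R$. A quadratic utility function can therefore be taken to be a form $Q(y)=y^\top Ay$, with $A$ symmetric. Every such form arises in a simple interaction: a third party who shares the IB's information chooses $a$ to minimize $\mathbb E|a-X|^2$, and the IB receives $a^\top AX$. The form is *indefinite* if it takes both signs, that is, if it is neither convex nor concave.

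# 3 Related literature

The closest work is Milchtaich (2026), whose Section 8 studies the role of the utility function. He reports that Lee (2026) independently obtained the revenue formulas and the conclusion for convex or concave utility. He also discusses models in which the gain comes from different priors. Here the prior is common, and its shape is the object of study.

Computing $P$ is a problem of Bayesian persuasion (Kamenica and Gentzkow 2011), whose quadratic case has been studied extensively. Tamura (2018) shows that a linear signal is optimal for a normal prior, and Malamud and Schrimpf (2021) extend this to elliptical priors. Dworczak and Kolotilin (2024) study when a linear signal is optimal in the Rayo–Segal model. Kramkov and Sîrbu (2023) characterize optimal signals for general priors, and their theorem is used in Section 5.1.

Massicot and Langbort (2023) show that every matrix between zero and the prior covariance is the covariance of a posterior mean exactly when the standardized prior is rotation invariant. This is closely tied to the characterization of spherical distributions by linear regressions (Eaton 1986). That argument is the last step in the proof of Theorem 1.

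These papers concern a single signal, and they do not compare $P$ with $R$. Both revenues are bounded by the value for a normal prior with the same covariance. The new point is that a shortfall of $P$ from this bound forces $P<R$. Theorem 1 yields this for some quadratic utility function, and Theorem 2, under its assumptions, for the same one. Example 3 shows that the implication is not automatic.

Section 7 uses copositive matrices. The connection between finite quadratic persuasion and the dual cone of completely positive matrices is due to Sayin and Başar (2019). The proof of the general upper bound adapts a rounding method that Chekuri et al. (2020) developed for packing problems.

# 4 Free samples

The first lemma collects some standard facts.

**Lemma 1**

*a.* The supremum defining $P$ is attained. The set of matrices $\mathbb E[YY^\top]$, with $Y$ ranging over all posterior means of $X$, is convex and compact.

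*b.* For an affine map $\varphi$ between Euclidean spaces, $P(g\circ\varphi,X)=P(g,\varphi(X))$, and similarly for $R$.

*c.* If $g_n\to g$ locally uniformly, with a common growth constant, then $P(g_n,X)\to P(g,X)$, and similarly for $R$.

*Proof.* By Jensen's inequality, each $|Y|^2$ is bounded by a conditional expectation of $|X|^2$. These variables are therefore uniformly integrable over all signals. It follows that the convex set of distributions of martingales $(Y,X)$ is weakly compact, and that $\mathbb Eg(Y)$ and $\mathbb E[YY^\top]$ are continuous on it. It also follows that $\mathbb Eg_n(Y)\to\mathbb Eg(Y)$ uniformly over signals. This proves *a* and *c*.

For *b*, the image under $\varphi$ of a martingale ending in $X$ is a martingale ending in $\varphi(X)$. Conversely, signals about $\varphi(X)$ are also signals about $X$, and $\varphi$ commutes with conditional expectation. ■

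For a square-integrable random vector $Y$, let $L(Y)$ be the range of its covariance matrix. It is the smallest linear subspace that almost surely contains $Y-\mathbb EY$. A noisy observation of $Y$ can move the mean in any pattern within this subspace, provided that the move is small.

**Lemma 2** Let $W$ have mean zero and take finitely many values, all in $L(Y)$. For every sufficiently small $\epsilon>0$, there is a signal $S$ about $Y$ such that $\mathbb E[Y\mid S]$ is distributed as $\mathbb EY+\epsilon W$.

*Proof.* Assume that $\mathbb EY=0$. The vectors $\mathbb E[\psi(Y)Y]$, with $\psi$ bounded and $\mathbb E\psi(Y)=0$, form a subspace of $L(Y)$. If $e\in L(Y)$ is orthogonal to all of them, then $e^\top Y$ is uncorrelated with its own sign. Hence $e^\top Y=0$ almost surely, and so $e=0$. The subspace is thus all of $L(Y)$.

We can therefore choose bounded functions $\psi_w$, depending linearly on $w\in L(Y)$, with $\mathbb E\psi_w(Y)=0$ and $\mathbb E[\psi_w(Y)Y]=w$. Given $Y$, send the signal $w$ with probability

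$$\Pr(W=w)\,\bigl(1+\epsilon\psi_w(Y)\bigr).$$

These numbers are nonnegative for small $\epsilon$, and they sum to 1 because $\mathbb EW=0$. Signal $w$ has total probability $\Pr(W=w)$ and induces the mean $\epsilon w$. ■

**Lemma 3** Suppose that free information is useless. Let $b=\mathbb EX$, and let $Y$ attain $P$. For every $w\in L(Y)$ and all sufficiently small $\epsilon>0$,

$$g(b+\epsilon w)+g(b-\epsilon w)\ge2g(b).$$

In particular, if $g=Q$, then $Q\ge0$ on $L(Y)$.

*Proof.* Apply Lemma 2 with $W=\pm w$, equally likely, and draw $S$ independently of $X$ given $Y$. Giving $S$ away and then selling $Y$ yields

$$\mathbb Eg(Y)-\tfrac12\bigl(g(b+\epsilon w)+g(b-\epsilon w)\bigr).$$

By assumption, this does not exceed $P=\mathbb Eg(Y)-g(b)$. ■

# 5 At which priors is free information useless?

Suppose that $X$ is standardized and $g=Q$. For every martingale $(Z,Y,X)$,

$$\mathbb E[Q(Y)-Q(Z)]=\operatorname{tr}(AM),\qquad M=\mathbb E[(Y-Z)(Y-Z)^\top].$$

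Martingale increments are uncorrelated, so $0\preceq M\preceq I$ in the positive semidefinite order. Therefore,

$$P\le R\le\tau(A),\tag{1}$$

where $\tau(A)$ is the sum of the positive eigenvalues of $A$.

Let $\Pi_A$ be the orthogonal projection on the span of the corresponding eigenvectors. If $\Pi=\Pi_A$ satisfies

$$\mathbb E[X\mid\Pi X]=\Pi X,\tag{2}$$

then selling $\Pi X$ yields $\tau(A)$, and both inequalities in (1) are equalities.

Condition (2) can be expressed using the characteristic function $\chi(t)=\mathbb Ee^{it^\top X}$. By uniqueness of the Fourier transform, an orthogonal projection $\Pi$ satisfies (2) if and only if $\mathbb E[(X-\Pi X)e^{it^\top\Pi X}]=0$ for all $t$, that is,

$$(I-\Pi)\nabla\chi(\Pi t)=0\quad\text{for all }t.\tag{3}$$

**Theorem 1** Suppose that $d\ge2$ and $X$ has a nonsingular covariance matrix. The following conditions are equivalent:

*a.* Free information is useless for every quadratic utility function.

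*b.* The prior is elliptical.

*Proof.* By Lemma 1*b*, we may assume that $X$ is standardized.

(*b* ⟹ *a*) For every orthogonal projection $\Pi$, the reflection $2\Pi-I$ preserves the distribution of $X$. It fixes $\Pi X$ and reverses $X-\Pi X$. Hence (2) holds, and $P=R$.

(*a* ⟹ *b*) Let $C$ be the set of covariance matrices of posterior means. It is a compact convex subset of

$$[0,I]=\{M:0\preceq M\preceq I\},$$

and it contains $0$ and $I$. By Lemma 2, it contains a positive multiple of $ww^\top$ for every $w$. It therefore has an interior point $M_0$ in the space of symmetric matrices, and $M_0$ is necessarily positive definite.

Suppose that some $N\in[0,I]$ is not in $C$. The segment from $M_0$ to $N$ contains a boundary point $M$ of $C$, which differs from both endpoints. In particular, $M$ is positive definite. Choose a nonzero symmetric matrix $A$ such that $M$ maximizes $\operatorname{tr}(A\,\cdot)$ over $C$. As $M_0$ is an interior point, $\operatorname{tr}(AM_0)<\operatorname{tr}(AM)$, and so

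$$\operatorname{tr}(AN)>\operatorname{tr}(AM).\tag{4}$$

A posterior mean $Y$ with covariance $M$ attains $P$ for the form with matrix $A$. It has $L(Y)=\mathbb R^d$, so Lemma 3 gives $A\succeq0$. Since $N\preceq I$ and $I\in C$,

$$\operatorname{tr}(AN)\le\operatorname{tr}(A)\le\operatorname{tr}(AM).$$

This contradicts (4). Thus $C=[0,I]$.

Every orthogonal projection $\Pi$ is now the covariance of some posterior mean $Y$. The residual $X-Y$ has covariance $I-\Pi$. Hence $Y$ lies in the range of $\Pi$ and $X-Y$ lies in its kernel, which gives $Y=\Pi X$ and therefore (2).

Apply (3) to the projection on the line spanned by $t\neq0$. It shows that the derivative of $\chi$ at $t$ vanishes in every direction orthogonal to $t$. Spheres in $\mathbb R^d$ are connected for $d\ge2$, so $\chi(t)$ depends only on $|t|$. Thus $X$ is spherical. ■

With an elliptical prior and indefinite $A$, the IB is willing to pay for some information and is harmed by other information. Nevertheless, the IS cannot exploit the harm. The two kinds of information concern complementary components of the state, and the full value of the beneficial component can already be collected in a single sale.

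## 5.1 A given quadratic utility function

For priors with a density, the sufficient condition (2) is also necessary, separately for each utility function.

**Theorem 2** Suppose that $X$ is standardized and has a density, and that $g(y)=y^\top Ay$ with $A$ nonsingular. The following conditions are equivalent:

*a.* Free information is useless.

*b.* $P=\tau(A)$.

*c.* $\mathbb E[X\mid\Pi_AX]=\Pi_AX$.

The proof uses the following part of Theorem 2.5 in Kramkov and Sîrbu (2023). *If $A$ is nonsingular, $\mathbb E|X|^2<\infty$ and $Y$ attains $P$, then there is a set $G\subseteq\mathbb R^d$, maximal with respect to the property that $Q(y-y')\ge0$ for all $y,y'\in G$, such that almost surely $Y$ belongs to $G$ and minimizes $Q(X-y)$ over $y\in G$.*

*Proof.* The implications *c* ⟹ *b* ⟹ *a* were noted above. Assume *a*, and take $Y$ and $G$ as in the quoted result. Let $d_+$ and $d_-$ be the numbers of positive and negative eigenvalues of $A$. Put

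$$L=L(Y),\qquad K=(AL)^\perp.$$

By Lemma 3, $Q\ge0$ on $L$. Therefore $\dim L\le d_+$ and $\dim K=d-\dim L\ge d_-$. Let $V(y)$ be the range of the conditional covariance of $X$ given $Y=y$. We show that $V(Y)=K$ almost surely.

First, $\dim V(Y)\le d_-$. Maximality of $G$ gives $\inf_{y'\in G}Q(x-y')\le0$ for every $x$. Hence $Q(x-y)\le0$ on the set of points $x$ for which a given $y\in G$ is a minimizer. That set is an intersection of closed half-spaces. For almost every $y$, it contains the support of the conditional distribution of $X$, and hence the convex hull of that support. The conditional mean $y$ lies in the relative interior of this hull, whose affine span is $y+V(y)$. Thus $Q\le0$ on $V(y)$, which gives the bound on the dimension.

Second, $K\subseteq V(Y)$. Consider the convex function

$$\phi(x)=\sup_{y\in G\cap L}\bigl(2y^\top Ax-Q(y)\bigr).$$

Almost surely, the supremum at $x=X$ is attained at $Y$. So $\phi(X)$ is finite and $2AY$ is a subgradient there. A convex function is differentiable at Lebesgue-almost every point at which it is finite. As $X$ has a density,

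$$Y=\tfrac12A^{-1}\nabla\phi(X)\quad\text{almost surely}.$$

The function $\phi$ is invariant under translations by elements of $K$. Hence $Y$ is a function of the orthogonal projection $U$ of $X$ on $K^\perp$. Given $U$, the vector $X$ has a density on $U+K$, so its conditional covariance has range $K$. The inclusion now follows from

$$\operatorname{Cov}(X\mid Y)\succeq\mathbb E[\operatorname{Cov}(X\mid U)\mid Y].$$

Since $\dim K\ge d_-$, we conclude that $V(Y)=K$. Thus $Q\le0$ on $K$, and $X-Y\in K$ almost surely. As $Y\in L$ and $X$ has a density, $L+K=\mathbb R^d$. The dimensions show that the sum is direct. Hence $Y=\Pi X$, where $\Pi$ is the projection on $L$ along $K$.

Finally,

$$0=\mathbb E[(X-Y)Y^\top]=(I-\Pi)\Pi^\top,$$

so $\Pi^\top=\Pi\Pi^\top$ is symmetric. It follows that $K=L^\perp$, and therefore $AL=L$. As $Q\ge0$ on $L$ and $Q\le0$ on $L^\perp$, we have $\Pi=\Pi_A$. This proves *c*. ■

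Condition *c* is very restrictive.

**Corollary** Suppose that $d\ge2$, the prior has a density and is not elliptical, and $\mathbb Ee^{\delta|X|}<\infty$ for some $\delta>0$. Then free information is profitable for Lebesgue-almost every indefinite symmetric matrix $A$.

*Proof.* Standardization acts on $A$ by a linear bijection that preserves indefiniteness, so assume that $X$ is standardized. The exponential moment makes $\chi$ real analytic. Since $X$ is not spherical, there are nonzero orthogonal vectors $s$ and $t$ with $s^\top\nabla\chi(t)\ne0$.

Fix $1\le k\le d-1$. The map $\Pi\mapsto(I-\Pi)\nabla\chi(\Pi t)$ is analytic on the connected manifold of orthogonal projections of rank $k$. It is nonzero at any $\Pi$ with $\Pi t=t$ and $\Pi s=0$. Its zero set therefore has measure zero, and so (3) fails for almost every $\Pi$.

Now draw $A$ from a positive density that is invariant under orthogonal conjugation. Almost surely, $A$ is nonsingular. Given that it has $k$ positive eigenvalues, $\Pi_A$ is uniformly distributed. Hence condition *c* of Theorem 2 almost surely fails. ■

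**Example 2** Consider the platform in Example 1. Suppose that margin and relevance are independent and bounded, and have densities. Then *free information is profitable if and only if their standardized distributions differ.*

Indeed, after standardization the utility is a positive multiple of $y_1y_2$, up to an affine function, and $\Pi_A$ is the projection on the diagonal. Let $\chi_1$ and $\chi_2$ be the characteristic functions of the standardized variables. Condition (3) reads $\chi_1'\chi_2=\chi_1\chi_2'$. This holds if $\chi_1=\chi_2$. Conversely, it implies that $\chi_1/\chi_2=1$ near zero, and then $\chi_1=\chi_2$ everywhere by analyticity.

The density assumption in Theorem 2 cannot be dropped.

**Example 3** Let $X=(1,0)$ with probability $1/2$, and let $X=(0,1)$ and $X=(0,-1)$ each have probability $1/4$. Take

$$Q(y)=2y_1^2-\tfrac12y_1y_2-y_2^2.$$

A posterior is identified with its mean $y$. Revealing $X_1$ gives the expected utility $2y_1-y_2^2/(1-y_1)$, where the quotient is zero at $y=(1,0)$. This function is concave. It exceeds $Q(y)$ by

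$$y_1(1-y_1)\bigl(2+t/2-t^2\bigr)\ge0,\qquad t=y_2/(1-y_1)\in[-1,1].$$

It is therefore the concave envelope, and the displayed difference is $v(y)$. In particular, $P=1/2$. With $e=y_1-1/2$,

$$v(y)-\Bigl(\frac12+\frac{y_2}4\Bigr)=-2e^2+\frac{ey_2}2-\frac{y_1y_2^2}{1-y_1}.$$

If $|e|\ge1/4$, the first two terms on the right have a nonpositive sum. Otherwise $y_1/(1-y_1)\ge1/3$, and the right-hand side is at most $-2e^2+ey_2/2-y_2^2/3\le0$. Thus $v$ lies below an affine function that agrees with it at the prior, and $R=P=1/2$.

However, after standardization the matrix of $Q$ has $A_{11}=1/2$ and $A_{12}\ne0$. Hence $\tau(A)>1/2$, so condition *a* holds and *b* does not.

# 6 General utility functions

Theorem 1 adds a case to the two known ones in which free information is useless. The next theorem shows that the list is now complete, if uselessness is required regardless of the location, scale and orientation of the prior.

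**Theorem 3** Suppose that $X$ has a nonsingular covariance matrix, and $g:\mathbb R^d\to\mathbb R$ is continuous with at most quadratic growth. Free information is useless at $b+BX$ for every $b\in\mathbb R^d$ and every invertible matrix $B$ if and only if

I. $g$ is concave, or

II. $g$ is convex, or

III. $g$ is quadratic and the distribution of $X$ is elliptical.

The proof uses the following geometric fact, which is proved in Appendix A.

**Lemma 4** A continuous function on $\mathbb R^d$ whose restriction to each line is convex or concave is convex, concave or quadratic.

*Proof of Theorem 3.* In case I, Jensen's inequality gives $R=P=0$. In case II, it gives $\mathbb Eg(Z)\ge g(\mathbb EZ)$, and so $R=P$. Case III is covered by Theorem 1 if $d\ge2$, and by cases I and II if $d=1$.

For the converse, assume that $X$ is standardized. By Lemma 1*b* and 1*c*, free information is useless at $b+BX$ for singular $B$ as well.

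Let $h(t)=g(x+tw)$ be the restriction of $g$ to a line. By Lemma 1*b*, free information is useless for $h$ at $c+sX_1$, for all real $c$ and $s$. Suppose that $h$ is not concave. By continuity, there are $\alpha$ and $\delta$ with

$$h(\alpha+\delta)+h(\alpha-\delta)>2h(\alpha).$$

Fix $c$, and define a martingale $(Z,Y)$ with mean $c$ by tossing a fair coin. On heads, $Z=\alpha$ and $Y=\alpha\pm\delta$ with equal probabilities. On tails, $Z=Y=2c-\alpha$. Then $\mathbb E[h(Y)-h(Z)]>0$.

Apply Lemma 2 to $X_1$ with $W=Y-c$, and put $s=1/\epsilon$. It shows that $Y$ can be realized as a posterior mean of $c+sX_1$. Drawing $Z$ from its conditional distribution given $Y$ then shows that $R>0$ at this prior. Hence $P>0$, so a posterior mean that attains $P$ is not constant. By Lemma 3,

$$h(c+\epsilon)+h(c-\epsilon)\ge2h(c)\quad\text{for all sufficiently small }\epsilon>0.\tag{5}$$

As $c$ is arbitrary, $h$ is convex. Otherwise, $h$ would rise above one of its chords, and (5) would fail at the rightmost point of that interval where the excess is maximal.

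Thus $g$ is convex or concave on each line. If neither I nor II holds, Lemma 4 shows that $g$ is an indefinite quadratic form $Q$, up to an affine function. In particular, $d\ge2$.

Let $J$ be any $2\times d$ matrix with orthonormal rows. Every indefinite form on $\mathbb R^2$ equals $Q\circ D$ for some linear map $D:\mathbb R^2\to\mathbb R^d$. Free information is useless for $Q$ at $DJX$, and hence for $Q\circ D$ at $JX$. It is also useless for semidefinite forms, which are convex or concave. By Theorem 1, $JX$ is spherical. So $\chi$ is constant on every circle centered at the origin, and $X$ is spherical. ■

If $X$ has finite support and $d\ge2$, case III cannot occur, and only convexity and concavity remain. This is consistent with the counterexamples in Appendix B of Milchtaich (2026). There, the states are fixed and their probabilities vary. Here, the probabilities are fixed and the vectors attached to the states vary.

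# 7 How much can be gained?

Suppose now that there are $m\ge2$ states, with prior probabilities

$$0<\mu_1\le\mu_2\le\dots\le\mu_m,\qquad\beta=\mu_1+\mu_2.$$

For arbitrary utility functions, the ratio $R/P$ has no bound: Example 1 of Milchtaich (2026) has $P=0<R$. For quadratic ones, it does. Let $\rho(\mu)$ be the least number such that $R\le\rho(\mu)P$ whenever the utility $u$ is a quadratic function of the posterior. This covers every quadratic function of any number of expectations.

**Theorem 4** For every full-support prior on $m\ge2$ states,

$$\frac1\beta\le\rho(\mu)\le\frac{96}\beta.$$

If $m\le4$, then $\rho(\mu)=1/\beta$.

*Proof.* For the lower bound, use the platform of Example 1. Assign $(0,0)$ to state 1, $(1,1)$ to state 2 and $(1,0)$ to all other states. At a posterior $\nu$,

$$u(\nu)=(1-\nu_1)\nu_2,\qquad\operatorname{cav}u(\nu)=\nu_2,\qquad v(\nu)=\nu_1\nu_2.$$

Thus $P=\mu_1\mu_2$. Announcing for free whether the state is in $\{1,2\}$ yields

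$$\beta\cdot\frac{\mu_1}\beta\cdot\frac{\mu_2}\beta=\frac P\beta.$$

The upper bounds are proved in Appendix B. ■

Since $\beta\le2/m$, every full-support prior admits a quadratic utility function for which free information multiplies revenue by at least $m/2$. Deterministic signals suffice for this. The linear order cannot be improved, because at the uniform prior the factor is at most $48m$. Whether $\rho(\mu)=1/\beta$ also holds for $m\ge5$ is not settled here.

# Appendix A Functions that are convex or concave on each line

Lemma 4 is akin to the classical fact that doubly ruled surfaces are quadrics. No novelty is claimed for it, but a proof that assumes only continuity is included.

*Proof of Lemma 4.* Say that a line is *flat* if $g$ is affine on it. Otherwise, say that it has *type $+$* if $g$ is convex on it and *type $-$* if $g$ is concave on it. Each type is witnessed by a strict inequality at three points, so it is preserved under small perturbations of the line. Hence, in a connected family of lines with no flat member, all lines have the same type.

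Suppose that $g$ is neither convex nor concave. Then both types occur and $d\ge2$.

*Step 1. If a plane contains three flat lines that form a triangle, then every non-flat line $\ell$ in it has infinitely many points that lie on no flat line of the plane.*

Subtract an affine function so that $g$ vanishes at the three vertices, and hence on the three lines. Any other line in the plane meets their union in at least two points, unless it passes through a vertex and is parallel to the opposite side. So $g$ vanishes on all flat lines of the plane, with at most three exceptions. But $g$ is nonzero on some interval of $\ell$, and each exceptional flat line meets $\ell$ at most once.

*Step 2. Some point lies on lines of both types.*

Let $U_+$ and $U_-$ be the unions of the lines of each type. Both sets are open. Suppose that they are disjoint. Take a line $\ell$ of type $+$ and a plane that contains $\ell$ and meets $U_-$. Every line in this plane that joins a point of $\ell$ to a point of $U_-$ is flat. These lines include a nonempty open set of lines of the plane, so three of them form a triangle. They also cover $\ell$, which contradicts Step 1.

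*Step 3. If intersecting lines $\ell_+$ and $\ell_-$ have opposite types, then $g$ is quadratic on the plane that they span.*

All lines in this step lie in that plane. No three flat lines form a triangle. Otherwise, Step 1 would give distinct points $x\in\ell_+$ and $y\in\ell_-$ on no flat line. All lines through $x$ would have one type and all lines through $y$ the other, which is impossible for the line joining them.

Every point near $\ell_+\cap\ell_-$ lies on lines of both types. It therefore lies on at least two flat lines, since the family of lines through a point remains connected when one member is removed.

Suppose that there are flat lines in three different directions. As they do not form a triangle, they meet at a point $p$. Every other flat line is nonparallel to at least two of them, so it also passes through $p$. This is impossible, because some points other than $p$ lie on two flat lines.

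The flat lines thus have exactly two directions. Take these as the coordinate directions. The lines of positive slope form a connected family with no flat member, and so do the lines of negative slope. Perturbing $\ell_+$ and $\ell_-$ shows that the two families have opposite types. Every horizontal or vertical line is a limit of lines from each family, so it is flat. Hence $g$ is affine in each coordinate separately, and is therefore quadratic.

*Step 4. The function $g$ is quadratic.*

By Step 2, the open set $U_+\cap U_-$ contains a cube. A non-flat line that meets the cube intersects a line of the opposite type. By Step 3, $g$ is therefore a polynomial of degree at most two on every line that meets the cube.

Interpolating in one coordinate at a time shows that $g$ agrees on the cube with a polynomial $q$. Its degree is at most two, since this is true along all lines through the center. On each of these lines, $g$ and $q$ are polynomials that agree on an interval. Hence $g=q$ everywhere. ■

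# Appendix B The upper bounds in Theorem 4

Write $s(x)=\sum_ix_i$. On the simplex, $u$ agrees with a quadratic form $Q$ on $\mathbb R^m$. Since $u$ is continuous, optimal splits exist and $v=\operatorname{cav}u-u$ is continuous (Milchtaich 2026, Proposition A1). Extend $v$ to a continuous function on the nonnegative orthant by

$$f(x)=s(x)^2\,v\bigl(x/s(x)\bigr),\qquad f(0)=0.$$

For a strictly positive $x$, choose a linear function $\ell$ that dominates $\operatorname{cav}u$ on the simplex and agrees with it at $x/s(x)$. Let $H$ be the symmetric matrix of the form $s(y)\ell(y)-Q(y)$. Then

$$0\le f(y)\le y^\top Hy\quad\text{for all }y\ge0,\qquad f(x)=x^\top Hx.\tag{6}$$

**At most four states.** Take $x=\mu$. By (6), the form of $H$ is nonnegative on the orthant. Diananda (1962) proved that a symmetric matrix of order at most four with this property is the sum of a positive semidefinite matrix $H_0$ and a symmetric matrix $N$ with nonnegative entries. By moving the diagonal of $N$ into $H_0$, we may assume that this diagonal is zero.

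The function $\ell(\nu)-\nu^\top H_0\nu$ is concave, and on the simplex it exceeds $u(\nu)$ by $\nu^\top N\nu\ge0$. Hence

$$v(\nu)\le\sum_{i\ne j}N_{ij}\nu_i\nu_j\le\sum_{i\ne j}N_{ij}\frac{\nu_i\nu_j}{\nu_i+\nu_j},$$

where $0/0=0$. The last expression is concave, so it also dominates $\operatorname{cav}v$. Since $\mu_i+\mu_j\ge\beta$ for $i\ne j$,

$$R\le\frac{\mu^\top N\mu}\beta\le\frac{\mu^\top H\mu}\beta=\frac P\beta.$$

**Any number of states.** The general bound rests on two properties of $f$.

**Lemma B1** For $x,y\ge0$:

*a.* $f(x+y)\ge f(x)+f(y)$. In particular, $f$ is nondecreasing.

*b.* $f(\theta x_1,x_2,\dots,x_m)\ge\theta f(x)$ for $0<\theta\le1$.

*Proof.* The value $f(x)$ is the maximum of $\mathbb EQ(W)$ over finitely valued random vectors $W$ with $\mathbb EW=0$, $s(W)=0$ and $x+W\ge0$. Adding independent maximizers for $x$ and $y$ proves *a*.

By continuity, it suffices to prove *b* for strictly positive $x$. Take $H$ as in (6). An optimal split of $x/s(x)$ uses only posteriors at which $u=\ell$. It therefore expresses $x$ as a sum of vectors $z\ge0$ with $z^\top Hz=0$. Each of these minimizes the form on the orthant. Thus $Hz\ge0$, and $(Hz)_1=0$ if $z_1>0$.

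Let $p$ be the sum of those vectors with $z_1>0$, and $q$ the sum of the others. Then $p_1=x_1$, $(Hp)_1=0$ and $Hq\ge0$, so

$$f(x)=(p+q)^\top H(p+q)\ge2p^\top Hq\ge2x_1(Hq)_1=2x_1(Hx)_1.$$

By (6), the upper right derivative of $f$ with respect to $x_1$ is at most $2(Hx)_1\le f(x)/x_1$. The continuous function $x_1\mapsto f(x)/x_1$ therefore has a nonpositive upper right derivative at every $x_1>0$, and so it is nonincreasing. ■

Consider any free signal, that is, any split $\mu=\sum_k\lambda_k\nu^k$. The plan is to fit scaled copies of the posteriors $\nu^k$ under $\mu$ and apply Lemma B1*a*. The rule for discarding copies is adapted from Chekuri et al. (2020).

Put

$$\theta_k=\min\Bigl\{1,\frac{\mu_1}{\mu_2\nu_1^k}\Bigr\},\qquad x^k=\frac{\mu_2}4\bigl(\theta_k\nu^k_1,\nu^k_2,\dots,\nu^k_m\bigr),\qquad r_k=\frac{\lambda_k}{2\mu_2\theta_k},$$

with $\theta_k=1$ if $\nu_1^k=0$. By Lemma B1*b*,

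$$r_kf(x^k)\ge\frac{\mu_2}{32}\lambda_kv(\nu^k).\tag{7}$$

Call $\sigma^k_i=x^k_i/\mu_i$ the *$i$-size* of $x^k$. Then

$$\sigma_1^k\le\frac14,\qquad\sum_{i\ge2}\sigma_i^k\le\frac14.$$

Let $e_i=\sum_kr_k\sigma_i^k$. The martingale property gives $e_1=1/8$. For $i\ge2$, the bounds $1/\theta_k\le1+\mu_2\nu_1^k/\mu_1$ and $\nu_i^k\le1$ give

$$e_i=\frac1{8\mu_i}\sum_k\frac{\lambda_k\nu_i^k}{\theta_k}\le\frac{\mu_i+\mu_2}{8\mu_i}\le\frac14.$$

Draw $N_k$ copies of $x^k$, where the $N_k$ are independent Poisson variables with means $r_k$. Discard a copy if, for some $i$, the drawn copies whose $i$-size is at most its own (including itself) have total $i$-size greater than 1.

For each $i$, the surviving copy of largest $i$-size, if there is one, passed this test. The survivors therefore have total $i$-size at most 1. So their sum is at most $\mu$ in every coordinate, and Lemma B1*a* gives

$$P=f(\mu)\ge\sum_{\text{surviving copies}}f(x^k).\tag{8}$$

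A Poisson variable satisfies $\mathbb E[N_kF(N_k)]=r_k\mathbb EF(N_k+1)$ for every bounded $F$. The expected number of surviving copies of $x^k$ is therefore $r_k$ times the probability that one extra copy, added to the draw, survives.

The extra copy can fail the test for $i$ only if

$$\Lambda=\sum_{l:\ \sigma_i^l\le\sigma_i^k}N_l\sigma_i^l>\frac34.$$

The variable $\Lambda$ has mean at most $e_i$ and variance at most $\sigma_i^ke_i$. By Chebyshev's inequality, the probability of this failure is at most

$$\frac{\sigma_i^ke_i}{(3/4-e_i)^2}.$$

This is at most $2/25$ for $i=1$, and at most $\sigma_i^k$ for $i\ge2$. The total probability of failure is thus at most $2/25+1/4<1/3$.

Taking expectations in (8) and using (7) gives

$$P\ge\frac23\sum_kr_kf(x^k)\ge\frac{\mu_2}{48}\sum_k\lambda_kv(\nu^k).$$

The supremum of the last sum over all splits is $R$, and $\mu_2\ge\beta/2$. Hence $R\le96P/\beta$. ■
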